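\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}_{K}}
\newcommand{\uG}{u_{\mathrm{G}}}

\begin{document}

\sloppy

\title{A Simpler Potential Theory of Spatially-Coupled Systems
via an Energy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the uniqueness theorem of Takeuchi,
Tanaka, and Kasai for the continuum model of spatially-coupled systems on a
hypercube. Let the boundary be fixed to a stable state whose potential is
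lower than that of every other stationary state. Then, in all dimensions,
the uniform solution is the only continuous small-coupling limit of
solutions that satisfies the boundary condition. If the boundary state is
the unique global minimizer, and the coupling is multi-dimensional or the
state is scalar, no limit is needed: uniqueness holds at every coupling
strength. Two examples show that neither of these two conditions can be
dropped, even for arbitrarily small coupling.
\end{abstract}

\section{Introduction}
Spatial coupling raises the belief-propagation threshold of low-density
parity-check (LDPC) codes on the erasure channel to the
maximum-a-posteriori threshold, as shown by Kudekar et
al.~\cite{Kudekar11}. Two lines of work explain this effect for general
systems.

The first treats the density-evolution (DE) recursion itself and relies on
its monotonicity~\cite{Yedla12,Kudekar12}. For the multi-dimensional
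coupling of \cite{Ohashi13}, Kasai~\cite{Kasai26} recently proved in this
way that decoding can spread from a bounded region. The second replaces
the recursion by a differential equation. For scalar systems on an
interval, non-uniform solutions are then excluded by conservation of
energy~\cite{Takeuchi121,Takeuchi122}. Takeuchi, Tanaka, and
Kasai~\cite{TTK13} extended this model to $N$-dimensional states and
$K$-dimensional coupling, without assuming that DE preserves order. Their
main result \cite[Theorem~2]{TTK13} asserts that only the uniform solution
remains as the coupling strength $M$ tends to zero, provided that the
boundary state is stable and is the unique minimizer of the potential
among stationary states.

The argument in \cite{TTK13} uses a Noether tensor, an induction on $K$,
and an infinite bisection of the hypercube. Each bisection infers the
symmetry of a solution from that of the equation, which is not justified
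before uniqueness is known. The purpose of this paper is to replace these
steps by one inequality, obtained by multiplying the equation by a single
partial derivative of the solution.

The ingredients are classical. The conserved quantity below is a
Hamiltonian identity in the sense of Gui~\cite{Gui08}, and its derivation
for a pair of functions is of Rellich type~\cite{Mitidieri93}. Deducing
constancy from such identities goes back to Pohozaev~\cite{Pohozaev65},
and energies in different directions are compared in \cite{Manton09}. The
closest earlier results are the constancy theorems for harmonic
maps~\cite{Karcher84}, harmonic maps with potential~\cite{Chen00}, and
semilinear systems~\cite{Alikakos12}, which contract the stress-energy
tensor with a radial vector field. Theorem~\ref{thm_exact} for $K\geq2$ is
a result of this kind. On a hypercube, however, one coordinate direction
and the product rule suffice, and the metric may degenerate. None of these
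results is invoked in the proofs.

The contributions are as follows:
(i) If the boundary state is the unique global minimizer, and $K\geq2$ or
$N=1$, uniqueness is proved for every $M>0$ (Theorem~\ref{thm_exact}).
(ii) Under the original hypothesis and for all $K$ and $N$, the uniform
solution is shown to be the only continuous limit of solutions, as
$M\to0$, that satisfies the boundary condition (Theorem~\ref{thm_limit}).
(iii) It is shown that \cite[Theorem~2]{TTK13} has to be read as a
statement on limits. If ``as $M\to0$'' is read as ``for all sufficiently
small $M$,'' the assertion is false once either condition in (i) is
removed (Section~\ref{sec_examples}).

\section{System Model}
\subsection{Notation}
Let $\cC=[-1,1]^{K}$, with points $x=(x^{1},\ldots,x^{K})$. For
$u:\cC\to\R^{N}$ we write
$\partial_{\alpha}=\partial/\partial x^{\alpha}$,
$\Delta=\sum_{\alpha}\partial_{\alpha}^{2}$, and
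$|\partial u|^{2}=\sum_{\alpha}|\partial_{\alpha}u|^{2}$. The symbol
$\nabla$ is reserved for gradients on the state space $\R^{N}$, and a dot
denotes the Euclidean inner product. Repeated Roman indices are summed
from $1$ to $N$.

\subsection{Uncoupled System}
Let $F$ and $G$ be scalar functions such that $\nabla G$ maps a set
$\cD\subset\R^{N}$ into a set $\tilde{\cD}\subset\R^{N}$, and $\nabla F$
maps $\tilde{\cD}$ onto $\cD$ with inverse $\Psi$. One step of uncoupled
DE is
\begin{equation} \label{DE}
y\mapsto y^{+}=\nabla F(\nabla G(y)), \qquad y\in\cD.
\end{equation}
Let $\cS$ be its set of fixed points, and fix $\uG\in\cS$.

\begin{definition}[Potential]
Define
\begin{equation} \label{potential}
U(y)=y\cdot\Psi(y)-F(\Psi(y))-G(y)-c_{0},
\end{equation}
where the constant $c_{0}$ is chosen so that $U(\uG)=0$.
\end{definition}

Up to this constant, $U$ is the dual potential $\tilde{V}\circ\Psi$ of
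\cite{TTK13}.

\begin{assumption} \label{assumption1}
The function $G$ is of class $C^{3}$ on $\cD$. Its Hesse matrix
$g=(g_{ab})$ is non-negative definite on $\cD$ and positive definite on
$\cD\setminus\cS$. The potential $U$ is bounded below and of class $C^{1}$
on $\cD$, with $\nabla U=\Psi-\nabla G$.
\end{assumption}

The inverse $\Psi$ and the gradient of $U$ are presupposed by the
boundary-value problem of \cite{TTK13}. The other requirements are part of
Assumptions~1 and 2 there. Note that $\cS$ is exactly the set of
stationary points of $U$.

\subsection{General Spatially-Coupled System}
In the coupled system, copies of (\ref{DE}) are placed on a
$K$-dimensional grid of size $L$, and both half-steps are averaged over
windows $\{-W,\ldots,W\}^{K}$. States outside the grid are fixed to $\uG$.
The hypothesis of \cite[Theorem~2]{TTK13} is the following.

\begin{assumption} \label{assumption2}
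The fixed point $\uG$ is stable, and $U(p)>0$ for all
$p\in\cS\setminus\{\uG\}$.
\end{assumption}

Assumptions~\ref{assumption1} and \ref{assumption2} are in force
throughout. Stability is understood as asymptotic stability. We use only
its consequence that $\uG$ is isolated in $\cS$, and only in
Theorem~\ref{thm_limit}(c).

\section{Continuum Approximation}
In the continuum model \cite[Eqs.~(20) and (37)]{TTK13}, a stationary
profile $u:\cC\to\cD$ equals $\uG$ on $\partial\cC$ and satisfies
\begin{equation} \label{BVP}
M\Bigl(g_{ab}\Delta u^{b}
+\frac{1}{2}\frac{\partial g_{ab}}{\partial u^{c}}
\sum_{\alpha=1}^{K}\partial_{\alpha}u^{b}\,\partial_{\alpha}u^{c}\Bigr)
=\frac{\partial U}{\partial u^{a}}
\end{equation}
for $a=1,\ldots,N$, with $M=W(W+1)/(3L^{2})$. We take this problem as
given and regard $M>0$ as a parameter. Its accuracy as an approximation of
DE is not addressed here.

\begin{definition}
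A \emph{solution} is a $C^{1}$ map $u:\cC\to\cD$ that equals $\uG$ on
$\partial\cC$, is $C^{2}$ in the interior, and satisfies (\ref{BVP})
there. A \emph{limit solution} is a map $u_{\infty}:\Omega\to\cD$, on an
open set $\Omega\subset(-1,1)^{K}$ of full measure, that is the locally
uniform limit on $\Omega$ of solutions $u_{n}$ with parameters
$M_{n}\to0$.
\end{definition}

The exceptional set $\cC\setminus\Omega$ leaves room for boundary layers
and sharp interfaces. No symmetry of solutions is assumed.

Put $w=\nabla G(u)$, so that
$\partial_{\alpha}w=g(u)\partial_{\alpha}u$. Differentiating once more
shows that (\ref{BVP}) is the same as
\begin{equation} \label{pair}
\frac{M}{2}\bigl(\Delta w+g(u)\Delta u\bigr)=\nabla U(u).
\end{equation}

\section{Potential Theory}
For $K=1$, equation (\ref{BVP}) describes a particle in the potential
$-U$, with $x^{1}$ as time~\cite{Hassani12,TTK13}. We keep $x^{1}$ as time
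for every $K$, and regard a whole cross-section of the hypercube as the
particle. Its energy is purely kinetic at the start, and thus stays
non-negative. When $K\geq2$, we are moreover free to choose which axis is
time. Define the energy density in direction $\alpha$ by
\begin{equation}
e_{\alpha}=\frac{M}{2}\,\partial_{\alpha}u\cdot\partial_{\alpha}w
=\frac{M}{2}\,\partial_{\alpha}u\cdot g(u)\partial_{\alpha}u\geq0.
\end{equation}

\begin{lemma}[Energy inequality] \label{lem_energy}
Every solution satisfies $U(u)\leq e_{1}$ pointwise if $K=1$, and
$\int_{\cC}U(u)\,dx\leq0$ if $K\geq2$.
\end{lemma}
\begin{IEEEproof}
Take the inner product of (\ref{pair}) with $\partial_{1}u$. The symmetry
of $g$ and the product rule give
\begin{align*}
\partial_{1}[U(u)]
&=\frac{M}{2}(\Delta w\cdot\partial_{1}u+\Delta u\cdot\partial_{1}w)\\
&=\sum_{\alpha=1}^{K}
(\partial_{\alpha}J_{\alpha}-\partial_{1}e_{\alpha}),
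\end{align*}
where
$J_{\alpha}=\frac{M}{2}(\partial_{\alpha}w\cdot\partial_{1}u
+\partial_{\alpha}u\cdot\partial_{1}w)$. Since $J_{1}=2e_{1}$, this reads
\begin{equation} \label{conservation}
\partial_{1}h+\sum_{\alpha\geq2}\partial_{\alpha}J_{\alpha}=0,
\quad h=e_{1}-\sum_{\alpha\geq2}e_{\alpha}-U(u).
\end{equation}
Tangential derivatives of $u$ and $w$ vanish on $\partial\cC$. Hence
$J_{\alpha}=0$ on the faces $x^{\alpha}=\pm1$ for $\alpha\geq2$, and
$h=e_{1}$ on the face $x^{1}=-1$. Integrating (\ref{conservation}) over
$[-1,s]\times[-1,1]^{K-1}$ therefore yields
\begin{equation} \label{slice}
\int_{x^{1}=s}h=\int_{x^{1}=-1}e_{1}\geq0, \qquad s\in[-1,1].
\end{equation}
For $K=1$ these integrals are point values, and the claim follows. For
$K\geq2$, number the axes so that $\int_{\cC}e_{1}\leq\int_{\cC}e_{2}$.
Integrating (\ref{slice}) over $s$ gives
$\int_{\cC}U(u)\leq\int_{\cC}(e_{1}-e_{2})\leq0$.
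\end{IEEEproof}

\subsection{Fixed Coupling Strength}
\begin{theorem} \label{thm_exact}
Suppose that $\uG$ is the unique global minimizer of the potential, that
is,
\begin{equation} \label{global}
U(y)>0 \quad\text{for all } y\in\cD\setminus\{\uG\}.
\end{equation}
If $K\geq2$ or $N=1$, then $u\equiv\uG$ is the only solution, for every
$M>0$.
\end{theorem}
\begin{IEEEproof}
For $K\geq2$, the continuous function $U(u)\geq0$ has a non-positive
integral, so $u\equiv\uG$. For $K=N=1$, a non-uniform solution would have
an interior extremum with $u\neq\uG$. There $e_{1}=0<U(u)$, contrary to
Lemma~\ref{lem_energy}.
\end{IEEEproof}

In the usual situations, (\ref{global}) is not an additional hypothesis.
For instance, the second case of the next proposition covers regular LDPC
codes on the erasure channel, for which $\cD$ is compact.

\begin{proposition} \label{prop_global}
Assumption~\ref{assumption2} implies (\ref{global}) if $\cD$ is open and
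$U$ attains its infimum. It also does so if $F$ is strictly convex, $G$ is
convex, and either $U$ attains its infimum or DE converges to a fixed
point from every initial state.
\end{proposition}
\begin{IEEEproof}
In the first case every minimizer is stationary, and so equals $\uG$. In
the second we use the descent step of the concave-convex
procedure~\cite{Yuille03}. For $y\notin\cS$ we have
$v=\nabla G(y)\neq\Psi(y)$. The tangent inequalities for $F$ at $\Psi(y)$
and for $G$ at $y$ give
\begin{align*}
U(y)+c_{0}&>y\cdot v-F(v)-G(y)\\
&\geq y^{+}\cdot v-F(v)-G(y^{+})=U(y^{+})+c_{0}.
\end{align*}
Thus every minimizer lies in $\cS$, and $U(y)>U(p)\geq0$, where $p\in\cS$
is a minimizer or the limit of DE started at $y$.
\end{IEEEproof}

\begin{remark}
Let $K=1$ and let $N$ be arbitrary. Assume (\ref{global}), that $g(\uG)$
is non-singular, and that $U(y)=O(|y-\uG|^{2})$ near $\uG$. Then every
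\emph{even} solution is uniform, for every $M>0$. Indeed, $h$ is a
non-negative constant by (\ref{slice}), and $h(0)=-U(u(0))\leq0$. Thus
$e_{1}=U(u)$, so that $|\partial_{1}u|\leq C|u-\uG|$ wherever $u$ is near
$\uG$. Gronwall's inequality gives $u\equiv\uG$.
\end{remark}

\subsection{Vanishing Coupling Strength}
We now drop (\ref{global}) and the restriction on the dimensions.

\begin{theorem} \label{thm_limit}
Under Assumptions~\ref{assumption1} and \ref{assumption2}, and for any
$N$, a limit solution $u_{\infty}$ is identically $\uG$ in each of the
following cases:
\begin{itemize}
\item[(a)] $K\geq2$;
\item[(b)] $K=1$ and $g$ is non-singular on $\cS\setminus\{\uG\}$;
\item[(c)] $K=1$ and $u_{\infty}$ extends to a continuous map
$[-1,1]\to\cD$ that equals $\uG$ at the endpoints.
\end{itemize}
In particular, for all $K$ and $N$, the uniform solution is the only limit
solution that is continuous on $\cC$ and satisfies the boundary condition.
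\end{theorem}

The last sentence is \cite[Theorem~2]{TTK13} with the meaning of
``as $M\to0$'' made precise; the argument there also works with a
continuous solution. Cases (a) and (b) exclude discontinuous limits as
well. No claim is made here about discontinuous limits when $K=1$ and $g$
is singular at a fixed point other than $\uG$.

\begin{IEEEproof}
Fix $x_{0}\in\Omega$ and put $p=u_{\infty}(x_{0})$. We first rule out two
possibilities:
\begin{itemize}
\item[(A)] $p\notin\cS$;
\item[(B)] $K=1$, $p\in\cS\setminus\{\uG\}$, and $g(p)$ is non-singular.
\end{itemize}
In both, $g$ is invertible near $p$, and $b=g^{-1}\nabla U$ is continuous
there. By (\ref{BVP}), wherever a solution $u$ is near $p$,
\[
|M\Delta u-b(u)|\leq CM|\partial u|^{2},
\]
with $C$ independent of $M$ and $u$. Let $q=p-\varepsilon b(p)$, with
$\varepsilon>0$ so small that $2C|p-q|<1$. Wherever $u$ is close enough to
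$p$, we have $2C|u-q|\leq1$, and hence
\begin{align}
M\Delta|u-q|^{2}
&=2M|\partial u|^{2}+2(u-q)\cdot M\Delta u \nonumber\\
&\geq M|\partial u|^{2}+2(u-q)\cdot b(u). \label{subharmonic}
\end{align}
As $u\to p$, the last term tends to $2\varepsilon|b(p)|^{2}$, which is
positive in (A) and zero in (B). In (B), Lemma~\ref{lem_energy} gives
$M|\partial u|^{2}\geq2U(u)/\|g(u)\|$, and this bound tends to
$2U(p)/\|g(p)\|>0$. In either case, the right-hand side of
(\ref{subharmonic}) is at least a constant $\delta>0$ wherever $u$ lies in
a small neighborhood of $p$, uniformly in $M$.

For all large $n$, the solution $u_{n}$ maps a fixed ball around $x_{0}$
into that neighborhood. Let $\eta\geq0$ be smooth and compactly supported
in the ball, with integral one. Then
\[
\delta\leq M_{n}\!\int\eta\,\Delta|u_{n}-q|^{2}
=M_{n}\!\int|u_{n}-q|^{2}\Delta\eta\to0,
\]
a contradiction.

Excluding (A) and (B) proves (b), and shows in all cases that
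$u_{\infty}$ takes values in $\cS$. For (a), since $U$ is bounded below,
Lemma~\ref{lem_energy} and Fatou's lemma give
$\int_{\Omega}U(u_{\infty})\leq0$. As $u_{\infty}$ is continuous on
$\Omega$, Assumption~\ref{assumption2} forces $u_{\infty}\equiv\uG$. For
(c), $\Omega$ is dense and $\cS$ is closed in $\cD$. The image of the
extension is thus a connected subset of $\cS$ containing the isolated
point $\uG$, and so equals $\{\uG\}$.
\end{IEEEproof}

\section{Counterexamples} \label{sec_examples}
The proofs are now complete. This section shows that neither condition of
Theorem~\ref{thm_exact} can be replaced by smallness of $M$.

Let $U$ be a smooth function on $\R^{N}$ that is bounded below, has a
bounded Hesse matrix, and satisfies $U(y)=|y|^{2}+O(|y|^{3})$ at the
origin. Choose $c>\sup\|\nabla^{2}U\|$, let $G(y)=c|y|^{2}/2$, and let $F$
be the Legendre transform of $G+U$. Both $F$ and $G$ are smooth with
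positive definite Hesse matrices, $\cD=\tilde{\cD}=\R^{N}$, and the
potential (\ref{potential}) with $\uG=0$ is the given $U$. The primal
potential of \cite{TTK13} is also bounded below, since it equals
\[
\frac{c}{2}|y|^{2}-F(cy)
=\inf_{z}\Bigl\{\frac{c}{2}|y-z|^{2}+U(z)\Bigr\}.
\]
The origin is stable, because the Jacobian of (\ref{DE}) there is
$\frac{c}{c+2}I$. Thus the standing assumptions of \cite{TTK13} hold, and
(\ref{BVP}) becomes
\begin{equation} \label{semilinear}
cM\Delta u=\nabla U(u).
\end{equation}

\begin{example}[$K=1$, $N=2$, and (\ref{global}) holds]
A particle in the plane can return to its starting point without ever
stopping. Let $\gamma$ be a smooth simple closed plane curve,
parameterized periodically by arc length, with $\gamma(s)=(s,0)$ for small
$|s|$. Let $\nu$ be a unit normal field, write $\gamma''=\kappa\nu$, and
put $\phi=|\gamma|^{2}$. In tubular coordinates $y=\gamma(s)+r\nu(s)$,
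define
\[
U_{0}(y)=\phi(s)+2\kappa(s)(1+\phi(s))r+r^{2}.
\]
Near the origin $U_{0}(y)=|y|^{2}$. Since $\phi$ is bounded away from zero
on the support of $\kappa$, $U_{0}$ is positive on a thin tube around the
curve, except at the origin. Take a smooth cutoff $0\leq\chi\leq1$,
supported in this tube and equal to one near the curve. Then
$U=\chi U_{0}+(1-\chi)|y|^{2}$ has the properties listed above and
satisfies (\ref{global}).

Let $s(t)$ solve $\dot{s}=\sqrt{2(1+\phi(s))}$ with $s(0)=0$, so that
$\ddot{s}=\phi'(s)$. The path $z(t)=\gamma(s(t))$ has some period $T>0$,
and
\[
\ddot{z}=\phi'\gamma'+2(1+\phi)\kappa\nu=\nabla U(z).
\]
Hence, for every integer $n\geq1$, $u_{n}(x)=z(nT(x+1)/2)$ is a
non-uniform solution of (\ref{semilinear}) with $u_{n}(\pm1)=0$ and
$M_{n}=4/(cn^{2}T^{2})\to0$. These solutions oscillate and have no limit,
in agreement with Theorem~\ref{thm_limit}.
\end{example}

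\begin{example}[Any $K$, $N=1$, and (\ref{global}) fails]
Let $U(y)=(1+2y^{2})e^{-y^{2}}-1$. Its stationary points are $0$ and
$\pm1/\sqrt{2}$, and $U(\pm1/\sqrt{2})=2e^{-1/2}-1>0$. Thus
Assumption~\ref{assumption2} holds, although $U(2)<0$. Since $U$ is
bounded and continuous, the functional
\[
\int_{\cC}\Bigl\{\frac{cM}{2}|\partial u|^{2}+U(u)\Bigr\}dx
\]
has a minimizer in $H_{0}^{1}((-1,1)^{K})$. Testing with a fixed function
that equals $2$ outside a thin boundary layer shows that the minimum is
negative for all small $M$. The minimizer is then non-zero. Since $U'$ is
odd, odd reflection across the faces extends it to a weak solution of
(\ref{semilinear}) on $\R^{K}$, which is smooth by interior elliptic
regularity. A non-uniform solution therefore exists for all small $M$.
\end{example}

\end{document}
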